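# A Short Convergence Proof, with Corrected Hypotheses, for Modulus-based Synchronous Multisplitting Methods for an Implicit Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive corrected forms of the two convergence theorems of Li and Hong for modulus-based synchronous multisplitting methods from one elementary estimate. Both theorems are false as printed. The general theorem holds once a missing absolute value is restored. For $H_+$-matrices with $H$-compatible splittings, we prove unique solvability, and convergence with sufficiently many inner steps, when one positive vector satisfies a diagonal dominance condition and a contraction condition. This covers the norm version of their second theorem.

**AMS subject classifications:** 65F10, 65Y05, 90C33

**Key words:** Implicit complementarity problem, modulus-based multisplitting, obstacle problem, weighted maximum norm.

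## 1. Introduction

Implicit complementarity problems are obstacle problems in which the obstacle depends on the solution, as happens in impulse control — cf. Refs. [4, 10]. For linear complementarity problems, Bai [2] introduced modulus-based splitting iterations and Bai & Zhang [3] their synchronous multisplitting (MSM) versions. Hong & Li [6] carried the former over to implicit problems, and Li & Hong [9] the latter. Wang, Cao & Shi [12] gave a fuller convergence theory for a single splitting. The later analyses in Refs. [8, 13, 14] concern different iterations.

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the problem ICP$(q,M)$ asks for $u$ such that

$$u-m(u)\ge0,\qquad Mu+q\ge0,\qquad (u-m(u))^T(Mu+q)=0. \tag{1.1}$$

As in Ref. [9], we assume throughout that some matrix $N\ge0$ satisfies

$$|m(u)-m(\bar u)|\le N|u-\bar u|\qquad\text{for all }u,\bar u\in\mathbb R^n. \tag{1.2}$$

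We give a short, self-contained proof of convergence for the method of Ref. [9]. The two theorems there cannot be proved literally, so we first specify the changes.

- Theorem 4.1 of Ref. [9] contains the matrix $I+\Omega^{-1}M$. We replace it by $I+\Omega^{-1}|M|$ and prove the theorem with no other change.
- Theorem 4.2 of Ref. [9], for $H_+$-matrices, assumes
$$\Big(1+\frac{2\rho(\phi_2)}{1-\rho(\phi_1)}\Big)\rho(N)<1, \tag{1.3}$$
with $\phi_1,\phi_2$ as in Section 4. Its proof also uses $\rho(\phi_1)<1$ and a large number of inner steps, and neither requirement can be dropped. Even with both, (1.3) does not imply uniqueness. With both, we prove the theorem for diagonal $N$. We prove it for arbitrary $N$ when an operator norm replaces $\rho$ in (1.3) and in $\rho(\phi_1)<1$.

The argument in Ref. [9] imports a fixed-point equivalence involving the inverse of $u\mapsto u-m(u)$, an initial error bound, an $H$-matrix lemma and the convergence proof of Ref. [3]. We use only the contraction principle and textbook facts about nonnegative matrices. Our error recurrence is a condensed form of the one in Refs. [6, 9], but we allow comparison with the solution for *any* fixed obstacle. Choosing the obstacle $m(u^*)$ gives the general theorem at once. Choosing the current obstacle $m(u^k)$ makes all coupling terms vanish, and gives the $H_+$-matrix theorem without estimating a matrix series or a spectral radius.

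Freezing the obstacle is a classical idea — cf. Pang [10, 11]. Weighted diagonal dominance is also a standard tool, and is applied to another modulus iteration in Ref. [8].

Section 2 proves two elementary lemmas, and Section 3 recalls the method. The convergence proofs are in Section 4 and the counterexamples in Section 5.

## 2. Preliminaries

Inequalities, absolute values and maxima are entrywise. We write $y_+=\max(y,0)$, $\mathbf 1=(1,\dots,1)^T$ and $D=\operatorname{diag}(M)$, and $\rho$ denotes the spectral radius. For $v>0$, put $\|x\|_v=\max_i|x_i|/v_i$. The induced norm of a matrix $A\ge0$ is less than one exactly when $Av<v$.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A matrix $A$ with nonpositive off-diagonal entries is an $M$-matrix if $A^{-1}\ge0$, or equivalently if $Av>0$ for some $v>0$ [5, Chapter 6]. An $H_+$-matrix has a positive diagonal and an $M$-matrix as its comparison matrix. A splitting $M=F-G$ is $H$-compatible if $\langle M\rangle=\langle F\rangle-|G|$.

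The first lemma is a weighted form of a known bound [7]. The second rests on the familiar projected Jacobi contraction — cf. Ref. [1].

**Lemma 2.1.** *If $v>0$ and $\langle A\rangle v>0$, then $A$ is nonsingular and $|A^{-1}|\langle A\rangle v\le v$.*

*Proof.* At an index with $|x_i|=\|x\|_vv_i$ we have $|(Ax)_i|\ge\|x\|_v(\langle A\rangle v)_i$. Hence $Ax=0$ forces $x=0$, and $|b|=\langle A\rangle v$ forces $|A^{-1}b|\le v$. Now choose the signs of $b$ to match any given row of $A^{-1}$. □

For $\psi\in\mathbb R^n$, the obstacle problem OP$(\psi)$ is

$$z\ge\psi,\qquad Mz+q\ge0,\qquad (z-\psi)^T(Mz+q)=0.$$

Thus $u$ solves (1.1) exactly when it solves OP$(m(u))$.

**Lemma 2.2.** *Let $M$ have a positive diagonal, and let $v>0$ satisfy $\langle M\rangle v>0$. Then every* OP$(\psi)$ *has a unique solution $S(\psi)$, and $\|S(\psi)-S(\chi)\|_v\le\|\psi-\chi\|_v$.*

*Proof.* The problem is equivalent to $z=\max\big(\psi,\;z-D^{-1}(Mz+q)\big)$. Since $|I-D^{-1}M|v=v-D^{-1}\langle M\rangle v<v$, the second argument of the maximum is a contraction in $z$, with some constant $\mu<1$. So there is a unique solution, and

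$$\|S(\psi)-S(\chi)\|_v\le\max\big(\|\psi-\chi\|_v,\ \mu\|S(\psi)-S(\chi)\|_v\big).$$

As $\mu<1$, the claim follows. □

## 3. MSM Iteration Method

Let $M=F_s-G_s$ for $s=1,\dots,\varsigma$, and let $E_s\ge0$ be diagonal matrices with $\sum_sE_s=I$. Let $\Omega$ be a positive diagonal matrix such that each $\Omega+F_s$ is nonsingular. We write the method of Ref. [9] in the variable $y=2x/r$, which removes its parameter $r$ without changing the iterates $u^k$.

**Method 3.1 (MSM).** Choose any $u^0\in\mathbb R^n$. For $k=0,1,\dots$, put $\psi=m(u^k)$ and perform the following steps, with $j=j_k\ge0$.

*Step 1.* Set $y^0=u^k-\psi-\Omega^{-1}(Mu^k+q)$.

*Step 2.* For $i=0,\dots,j$, compute

$$y^{i+1}=\sum_sE_s(\Omega+F_s)^{-1}\big[G_sy^i+(\Omega-M)|y^i|-2(M\psi+q)\big]. \tag{3.1}$$

*Step 3.* Set $u^{k+1}=(y^{j+1})_++\psi$.

Convergence refers to the infinite sequence $\{u^k\}$. The choice of $j_k$ by an inner tolerance is treated in Remark 4.1.

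## 4. Convergence Theory

Put $C=|I-\Omega^{-1}M|$ and, following Ref. [9],

$$\delta_1=\sum_sE_s|(\Omega+F_s)^{-1}|\big(|G_s|+|\Omega-M|\big),\qquad \delta_2=\sum_sE_s|(\Omega+F_s)^{-1}||M|,$$

$$\delta=I+2\sum_{i=0}^j\delta_1^i\delta_2 .$$

**Lemma 4.1.** *If $z$ solves* OP$(\chi)$*, then*

$$|u^{k+1}-z|\le\delta_1^{j+1}C\,|u^k-z|+(\delta_1^{j+1}+\delta)\,|m(u^k)-\chi|. \tag{4.1}$$

*Proof.* Let $w=Mz+q$ and $y=z-\chi-\Omega^{-1}w$. Complementarity gives $y_+=z-\chi$ and $(-y)_+=\Omega^{-1}w$, so

$$(\Omega+M)y-(\Omega-M)|y|=2My_+-2\Omega(-y)_+=-2(M\chi+q).$$

Hence Steps 1–3, run with $(z,\chi)$ in place of $(u^k,\psi)$, start at $y$, stay at $y$ and return $z$. Subtracting the two runs, we get

$$\begin{aligned}|y^0-y|&\le C|u^k-z|+|\psi-\chi|,\\ |y^{i+1}-y|&\le\delta_1|y^i-y|+2\delta_2|\psi-\chi|,\\ |u^{k+1}-z|&\le|y^{j+1}-y|+|\psi-\chi|.\end{aligned} \tag{4.2}$$

Successive substitution gives (4.1). □

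The general theorem follows. Solvability is a standing assumption in Section 4 of Ref. [9].

**Theorem 4.1.** *Suppose that (1.1) has a solution and that $j_k=j$ for all $k$. Let*

$$Z=\delta_1^{j+1}\big(I+\Omega^{-1}|M|+N\big)+\delta N .$$

*If $\rho(Z)<1$, then the solution is unique and Method 3.1 converges to it from every $u^0$. The same holds with the smaller matrix $C$ in place of $I+\Omega^{-1}|M|$.*

*Proof.* Let $u^*$ be any solution, and take $z=u^*$, $\chi=m(u^*)$ in (4.1). By (1.2), $|u^k-u^*|\le Z^k|u^0-u^*|\to0$. Every solution is therefore the limit of the same sequence. □

For $H_+$-matrices we take $\chi=m(u^k)$ instead. Put

$$K=\langle M\rangle-(D-\Omega)_+ ,$$

so that $K=\langle M\rangle$ in the usual case $\Omega\ge D$.

**Theorem 4.2.** *Let $M$ be an $H_+$-matrix and let all the splittings be $H$-compatible. Suppose that some $v>0$ satisfies*

$$Kv>0,\qquad Nv<v. \tag{4.3}$$

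*Then (1.1) has a unique solution $u^*$. Moreover, there is an integer $J$ such that Method 3.1 converges linearly to $u^*$ from every $u^0$, provided all $j_k\ge J$.*

*Proof.* We have $\langle M\rangle v\ge Kv>0$ and $\nu:=\|N\|_v<1$. By Lemma 2.2, $S\circ m$ is a contraction with constant $\nu$. Its fixed point $u^*$ is the unique solution of (1.1).

Corresponding diagonal entries $f,g$ of $F_s,G_s$ satisfy $f-g=|f|-|g|>0$. Thus $f>-|g|>-|f|$, so $f>0$ and $\langle\Omega+F_s\rangle=\Omega+\langle F_s\rangle$. Adding $|G_s|=\langle F_s\rangle-\langle M\rangle$ to $|\Omega-M|=|\Omega-D|+D-\langle M\rangle$ gives

$$|G_s|+|\Omega-M|=\Omega+\langle F_s\rangle-2K. \tag{4.4}$$

In particular $\langle\Omega+F_s\rangle v\ge2Kv>0$, and Lemma 2.1 yields

$$\delta_1v\le v-2\sum_sE_s|(\Omega+F_s)^{-1}|Kv<v. \tag{4.5}$$

Hence $\kappa:=\|\delta_1\|_v<1$.

Let $e_k=\|u^k-u^*\|_v$ and $z=S(m(u^k))$. Then $\|z-u^*\|_v\le\nu e_k$, and so $\|u^k-z\|_v\le(1+\nu)e_k$. The last term of (4.1) vanishes for $\chi=m(u^k)$, whence

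$$e_{k+1}\le\big[\nu+(1+\nu)\|C\|_v\,\kappa^{j_k+1}\big]e_k .$$

It suffices to choose $J$ so that the bracket is less than one at $j_k=J$. □

This completes the convergence proofs. To compare (4.3) with (1.3), recall from Ref. [9] the matrices

$$\phi_1=\sum_sE_s|(\Omega+\langle F_s\rangle)^{-1}|\big(|G_s|+|\Omega-M|\big),\qquad \phi_2=\sum_sE_s|(\Omega+\langle F_s\rangle)^{-1}||M| .$$

If $\rho(\phi_1)<1$, the error matrix used there tends to $L=\big(I+2(I-\phi_1)^{-1}\phi_2\big)N$ as $j\to\infty$. That argument needs $\rho(L)<1$, and tries to obtain it from (1.3) by treating $\rho$ as submultiplicative.

**Corollary 4.1.** *Let $M$ be an $H_+$-matrix and let all the splittings be $H$-compatible. Assume $\rho(\phi_1)<1$, which is automatic if $\Omega\ge D$. Then the conclusions of Theorem 4.2 hold in each of the following cases:*

*(a) $\rho(L)<1$;*

*(b) in some operator norm, $\|\phi_1\|<1$ and $\big(1+2\|\phi_2\|/(1-\|\phi_1\|)\big)\|N\|<1$;*

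*(c) $N$ is diagonal and (1.3) holds, or merely $N$ is diagonal and $\rho(N)<1$.*

*Proof.* Since $\Omega+\langle F_s\rangle\ge\langle M\rangle$, each $\Omega+\langle F_s\rangle$ is an $M$-matrix. Hence $Q=\sum_sE_s(\Omega+\langle F_s\rangle)^{-1}$ is nonnegative with no zero row, and by (4.4)

$$I-\phi_1=2QK,\qquad\phi_2=Q|M|.$$

If $\Omega\ge D$, any $p>0$ with $\langle M\rangle p>0$ satisfies $\phi_1p<p$, so $\rho(\phi_1)<1$.

Whenever $\rho(\phi_1)<1$, these identities give $K^{-1}=2(I-\phi_1)^{-1}Q\ge0$ and $L=(I+K^{-1}|M|)N$. In case (c), $v=K^{-1}\mathbf 1>0$ satisfies (4.3). Case (b) gives $\|L\|<1$ and so reduces to (a). In case (a), take $v=(I-L)^{-1}K^{-1}\mathbf 1>0$. Then

$$v-Nv=K^{-1}(|M|Nv+\mathbf 1)>0,\qquad Kv=(K+|M|)Nv+\mathbf 1>0, \tag{4.6}$$

because $K+|M|=D+\min(D,\Omega)\ge0$. □

**Remark 4.1.** Under the hypotheses of Theorem 4.2, suppose Step 2 stops once $\|y^{j+1}-y^j\|_v<\eta_k$, where $\eta_k>0$. For $\chi=\psi$, (4.2) gives $\|y^{i+1}-y\|_v\le\kappa\|y^i-y\|_v$. So the loop terminates, with $\|y^{j+1}-y\|_v\le\kappa\eta_k/(1-\kappa)$, and

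$$e_{k+1}\le\nu e_k+\frac{\kappa\eta_k}{1-\kappa}.$$

Thus $u^k\to u^*$ if $\eta_k\to0$, while a fixed tolerance $\eta$ gives $\limsup e_k=O(\eta)$.

**Remark 4.2.** If $\Omega=D$, cases (a) and (b) of Corollary 4.1 need no restriction on $j_k$, so a fixed tolerance also gives convergence. Indeed, put $p=v-Nv>0$. By (4.6), $(C+N)v=p-D^{-1}\mathbf 1<p$ and $Kp=|M|Nv+\mathbf 1$. Applying (4.5) to $p$ gives $p':=\delta_1p+2\delta_2Nv<p$. For $z=u^*$ and $\chi=m(u^*)$, induction in (4.2) gives $|y^i-y|\le e_kp'$ for all $i\ge1$. Therefore $|u^{k+1}-u^*|\le e_k(p'+Nv)$, where $p'+Nv<v$.

## 5. Counterexamples

The following examples show why the statements in Ref. [9] must be changed. In each, $\varsigma=1$, $M$ is an $H_+$-matrix, and both $m$ and $u\mapsto u-m(u)$ are invertible.

**Example 5.1 (the absolute value).** Take $\Omega=I$, $q=0$, $j=0$, $m(u)=-\varepsilon u$, $N=\varepsilon I$ and

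$$M=\begin{pmatrix}1&-4\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}-3&-4\\-4&-3\end{pmatrix},\qquad G=\begin{pmatrix}-4&0\\-4&-4\end{pmatrix}.$$

Then $u^*=0$ is a solution, $\delta_1=2\cdot\mathbf 1\mathbf 1^T$, and $\delta_1(I+M)=\mathbf 1\,(4,-4)$ is nilpotent. So the printed matrix $\delta_1(I+\Omega^{-1}M+N)+\delta N$ has spectral radius less than one for small $\varepsilon>0$.

If $u_2^k\ge0$, Steps 1–3 with $\psi=0$ give $y^0=(4u^k_2,0)^T$ and return $\frac83u_2^k\mathbf 1$. These steps are Lipschitz in $\psi$, so the actual iterate is

$$u^{k+1}=\tfrac83u_2^k\mathbf 1+O(\varepsilon\|u^k\|_\infty).$$

For small $\varepsilon$, the condition $\|u^k\|_\infty\le2u_2^k$ therefore places both entries of $u^{k+1}$ in $[\frac73u_2^k,3u_2^k]$, and so persists. The iteration diverges from $u^0=\mathbf 1$.

**Example 5.2 (spectral radii do not suffice).** Take $F=\Omega=D=I$, $q=0$, $m(u)=Nu$ and

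$$M=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad N=\begin{pmatrix}0&1\\1/9&0\end{pmatrix}.$$

The splitting is $H$-compatible, with $\rho(\phi_1)=0$, $\rho(\phi_2)=1/2$ and $\rho(N)=1/3$. The left side of (1.3) is $2/3$. Yet $u=t\mathbf 1$ solves (1.1) for every $t\ge0$, since $u-m(u)=(0,8t/9)^T$ and $Mu=(t,0)^T$.

**Example 5.3 (the inner iteration).** For $0\le a<1$ and $c>0$, take

$$M=\begin{pmatrix}1&a\\a&1\end{pmatrix},\quad F=I,\quad\Omega=\tfrac13I,\quad q=-c\mathbf 1,\quad m(u)=\tfrac15u,\quad N=\tfrac15I.$$

The splitting is $H$-compatible, and $u^0=0$ is not a solution. From this start $y^i=ct_i\mathbf 1$, where

$$t_0=3,\qquad t_{i+1}=\tfrac34\big[2-at_i-(\tfrac23+a)|t_i|\big].$$

For $a=0$, we have $\rho(\phi_1)=1/2$ and the left side of (1.3) is $4/5$. However $t_1=0$, so with $j=0$ every $u^k$ is zero. Any fixed inner tolerance selects $j=0$ when $c$ is small enough.

For $a=2/3$, we have $\rho(\phi_1)=3/2$ and the left side of (1.3) is $-4/5$. Here $t_2=0$, and two steps of the recurrence map $[-3/4,0]$ into itself. Hence every $u^k$ is zero whenever $j$ is odd, however large it is.

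## 6. Conclusion

One comparison with a fixed obstacle problem yields both convergence theorems for the MSM method in corrected form. The general theorem needs only a restored absolute value. For $H_+$-matrices with $H$-compatible splittings, the two inequalities (4.3) give existence, uniqueness, and convergence with sufficiently many inner steps. They do not involve the splittings, and they follow from the norm version of the original hypothesis.
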